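# A Short Proof of Expected Optimality for Correlation-Aware Object Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Shen, and Seiferas place correlated objects on nodes of limited storage by rounding an optimal solution of a linear program. Their main guarantee is that the expected communication cost equals the optimum of that program, and hence is at most the cost of any feasible placement. Capacities are respected in expectation only. We prove this guarantee for their algorithm in a few lines, without estimating any separation probability. Whenever the linear program is feasible, its optimum is zero, and rounding any optimal solution gives cost zero with probability one. The printed wording of their theorem goes further and asserts equality with the *integer* optimum. That wording is false in general: the equality holds exactly when the integer optimum is zero.

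## 1 Introduction

Two objects that are often requested together are cheapest to serve from a single node, but storage limits may force them apart. Zhong, Shen, and Seiferas [8] model this trade-off as the *Capacity-Constrained Assignment* (CCA) problem. Let OPT be its optimum and LP the optimum of its linear relaxation. Their algorithm rounds an optimal fractional solution to a random placement $f$. The result announced at the start of their Section 2.3, and argued in the proof of their Theorem 2, is

$$\mathbb{E}[\mathrm{cost}(f)]=\mathrm{LP}\le \mathrm{OPT}. \tag{1}$$

Their argument bounds the probability that two objects are separated by the distance between their fractional assignments. It uses conditional probabilities and a case analysis on which object is placed first. The bound is not valid for general fractional solutions, and the known valid bounds lose a factor of up to two.

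We prove (1) for every instance with a feasible relaxation and every optimal fractional solution. The whole idea is as follows. Splitting every object in proportion to the node capacities is feasible and costs nothing. So every optimal solution gives identical assignments to any two objects that are costly to separate, and the rounding never separates such objects.

The statement of [8, Theorem 2] says that the expected cost is identical to OPT. We do not prove that wording, because it is false. We determine when it holds, and show that no efficient algorithm achieves it on all feasible instances unless NP ⊆ coRP.

Section 1.1 gives a two-object example. Section 2 defines the problem and the algorithm, proves the guarantee in Section 2.3, and reviews related work. Section 3 draws some practical consequences. Section 4 uses a three-object instance to locate the gap in the original argument, and Section 5 summarizes.

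### 1.1 A Motivating Example

Take two objects of size 1 and two nodes of capacity 1, and let separating the objects cost 1. Every feasible placement separates them, so OPT = 1.

The relaxation has a unique optimum, of value 0, which puts half of each object on each node. The rounding then sends both objects to one random node. The cost is 0 and each node has expected load 1, although one node is overloaded in every run. Thus (1) holds, while $\mathbb{E}[\mathrm{cost}(f)]\ne\mathrm{OPT}$.

## 2 Algorithmic Foundation

### 2.1 Problem Definition and Hardness

An instance consists of nonempty finite sets $T$ of objects and $N$ of nodes, object sizes $s(i)$, and node capacities $c(k)$. Each pair of objects has a correlation $r(i,j)$ and a communication overhead $w(i,j)$. All these numbers are nonnegative. Write $a_{i,j}=r(i,j)\,w(i,j)$ and $n=|N|$. A *placement* is a map $f:T\to N$, and

$$\mathrm{cost}(f)=\sum_{\{i,j\}:\,f(i)\ne f(j)} a_{i,j}.$$

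We count each pair once; summing over ordered pairs would not affect the results. The *load* of node $k$ is $\sum_{i:f(i)=k}s(i)$. A placement is *feasible* if no load exceeds its capacity. OPT is the least cost of a feasible placement, or $\infty$ if there is none.

The first theorem explains why the printed wording of [8, Theorem 2] cannot be rescued by changing the algorithm. It plays no part in the proof of (1).

**Theorem 1** *Unless NP ⊆ coRP, no randomized algorithm with polynomial expected running time returns, on every rational instance with $\mathrm{OPT}<\infty$, a placement whose expected cost is exactly OPT. This holds even if the returned placement may be infeasible.*

**Proof:** The NP-complete problem PARTITION [5] asks whether positive integers $b_1,\dots,b_m$ with total $B$ can be split into two groups of equal sum. Create two nodes of capacity $B$. For each $t$, create two objects of size $b_t$ and give this pair weight $a=1$. All other pairs have weight 0.

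Separating all $m$ pairs is feasible. A feasible placement separating none exists exactly when the PARTITION answer is yes. So OPT = 0 on yes-instances and $1\le\mathrm{OPT}\le m$ on no-instances.

On a yes-instance, the supposed algorithm returns cost 0 with probability one. On a no-instance, it returns positive cost with probability at least $1/m$, since no cost exceeds $m$. Stopping it at $2m$ times its expected time bound leaves probability at least $1/(2m)$, by Markov's inequality. Make $2m$ independent runs and answer no if any returns positive cost. This never rejects a yes-instance and rejects a no-instance with probability at least $1-1/e$. Hence PARTITION is in coRP. ∎

### 2.2 The Randomized Solution

The relaxation gives each object $i$ a *row* $x_i=(x_{i,k})_{k\in N}$:

$$\text{minimize}\quad L(x)=\sum_{\{i,j\}}a_{i,j}\,z_{i,j},\qquad z_{i,j}=\frac12\sum_{k\in N}|x_{i,k}-x_{j,k}|, \tag{2}$$

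subject to

$$x_{i,k}\ge0,\qquad \sum_{k\in N}x_{i,k}=1\quad\text{for all } i\in T, \tag{3}$$

$$\sum_{i\in T}s(i)\,x_{i,k}\le c(k)\quad\text{for all } k\in N. \tag{4}$$

In [8], the absolute values are replaced by variables $y_{i,j,k}\ge|x_{i,k}-x_{j,k}|$. Minimizing over these variables gives (2), so both forms have the same optimal value LP and the same optimal $x$.

The rounding is Algorithm 2.1 of [8], which is due to Kleinberg and Tardos [6].

> **Algorithm 2.1: ROUNDING($x$)**
>
> Repeat the following round until every object is placed.
>
> 1. Draw a node $k\in N$ and a threshold $\theta\in[0,1]$, uniformly and independently.
> 2. Set $f(i)=k$ for every unplaced object $i$ with $\theta\le x_{i,k}$.

A round places a given unplaced object with probability $\sum_k x_{i,k}/n=1/n$. The algorithm therefore stops with probability one, after at most $n|T|$ rounds in expectation.

### 2.3 Optimality of the Expected Cost

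Throughout this section, the relaxation is feasible, $x$ is any optimal solution, and $f$ is the output of ROUNDING($x$).

**Lemma 1** *LP = 0.*

**Proof:** Let $S=\sum_i s(i)$ and $C=\sum_k c(k)$. Summing (4) over the nodes gives $S\le C$. Give every object the same row $(c(k)/C)_{k\in N}$. Node $k$ then carries $S\,c(k)/C\le c(k)$, and every $z_{i,j}$ is zero. (If $C=0$, all sizes are zero and any common row will do.) Since $L\ge0$, this solution is optimal. ∎

**Theorem 2** *With probability one, $\mathrm{cost}(f)=0$. Consequently,*

$$\mathbb{E}[\mathrm{cost}(f)]=\mathrm{LP}\le\mathrm{OPT},$$

*and no randomized placement has smaller expected cost. The expected cost equals OPT if and only if OPT = 0.*

**Proof:** By Lemma 1, every term of (2) vanishes, so $x_i=x_j$ whenever $a_{i,j}>0$. Objects with equal rows pass or fail each test $\theta\le x_{i,k}$ together, so they are placed in the same round on the same node. Hence $\mathrm{cost}(f)=0=\mathrm{LP}$. The remaining assertions follow because costs are nonnegative. ∎

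This completes the proof of (1). For completeness, we also prove the accompanying capacity guarantee, by essentially the argument of [8].

**Theorem 3** *The expected load of every node $k$ is at most $c(k)$.*

**Proof:** In each round, an unplaced object $i$ goes to $k$ with probability $x_{i,k}/n$ and stays unplaced with probability $1-1/n$. Thus

$$\Pr[f(i)=k]=\sum_{t\ge0}\Bigl(1-\frac1n\Bigr)^t\,\frac{x_{i,k}}{n}=x_{i,k}.$$

The expected load of $k$ is therefore the left side of (4). ∎

### 2.4 Related Work

The CCA formulation, its relaxation, claim (1), and Theorem 3 come from Zhong, Shen, and Seiferas [8]. Theirs is the only earlier argument for (1) that we know of.

Kleinberg and Tardos [6] introduced the rounding for uniform metric labeling and showed that it separates $i$ and $j$ with probability at most $2z_{i,j}$. The procedure is also known as correlated sampling. The sharper bound $2z_{i,j}/(1+z_{i,j})$ and its tightness are discussed by Bavarian et al. [3] and by Angel and Spinka [2]. Our proof needs only the case $z_{i,j}=0$, which can be read directly from the algorithm.

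The device in Lemma 1 is not new. It is folklore in graph partitioning that giving all vertices the same fractional assignment makes the natural relaxation trivial. In a similar spirit, Adil and Ghosh [1] showed that a proposed Lagrangian bound for a partitioning problem never exceeds zero. Naor and Schwartz [7] use a stronger relaxation for balanced metric labeling, which lets them bound the actual loads. Our contribution is to observe that this degeneracy occurs in every CCA instance with a feasible relaxation, and that it alone proves (1).

Golab et al. [4] use PARTITION to show that finding any feasible data placement is NP-hard. Theorem 1 is a variant of this standard reduction in which the instance is always feasible.

## 3 Additional Systems Issues

### 3.1 Offline Computation

The guarantees of Theorems 2 and 3 do not require solving a linear program. Suppose that $S\le C$ and $C>0$. Draw a single node $k$ with probability $c(k)/C$ and put every object on it. The cost is zero, and each node $k$ has expected load $S\,c(k)/C\le c(k)$. The two guarantees therefore do not, on their own, certify a useful placement.

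### 3.2 Actual Node Loads

Join two objects when $a_{i,j}>0$. By Theorem 2, rounding an optimal fractional solution puts each connected component of this graph on a single node. If some component has total size greater than $\max_k c(k)$, the output is infeasible with probability one. Repeating the rounding does not help. Nor does solving the relaxation with smaller capacities, since Theorem 2 applies as long as it remains feasible.

These remarks concern the algorithm as defined. We have not re-examined the trace experiments of [8].

## 4 A Three-Object Case Study

Lemma 2 of [8] asserts that $\Pr[f(i)\ne f(j)]\le z_{i,j}$, and its proof makes no use of the optimality of $x$. A known example from coupling theory [2, Section 1] shows that no such proof can work.

Let $T=N=\{1,2,3\}$, with all sizes, capacities, and pair weights equal to 1. Take the feasible solution

$$x_1=(0,\tfrac12,\tfrac12),\qquad x_2=(\tfrac12,0,\tfrac12),\qquad x_3=(\tfrac12,\tfrac12,0).$$

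Every pair has $z_{i,j}=1/2$. The first round that places anything selects a uniformly random node $k$ and puts there both objects other than $k$. Object $k$ ends up elsewhere with probability one. So each pair is separated with probability $2/3$, and the rounded cost is 2, whereas $L(x)=3/2$.

The gap lies in the case analysis. The argument in [8] bounds by $z_{i,j}$ the probability that $i$ is placed strictly before $j$, and does the same for the opposite order. Either event can lead to separation, so the two bounds must be added.

The example does not conflict with Theorem 2, because this $x$ is not optimal. It shows that a proof of (1) must use more than the feasibility of $x$.

## 5 Summary

Whenever the CCA relaxation is feasible, it has a solution in which all rows are equal. Every optimal solution therefore has equal rows on each pair of positive weight, and the rounding keeps those pairs together. This proves the guarantee $\mathbb{E}[\mathrm{cost}(f)]=\mathrm{LP}\le\mathrm{OPT}$ of [8], with the cost equal to LP almost surely. Capacities are guaranteed only in expectation, and equality with the integer optimum holds only when that optimum is zero.
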